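# A SHORT PROOF OF A CORRECTED RATE THEOREM FOR THE IMPLICIT FILTERING GAUSS-NEWTON METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of a corrected form of Kelley's local convergence theorem for the implicit filtering Gauss-Newton method. The setting is Kelley's: noise that decays near the minimizer, a nondegenerate Gauss-Newton contraction, and one full step per scale. One estimate, used twice, controls both the step and the next scale. The correction makes explicit a bound on the difference Jacobian that the original proof uses, and we need only a weaker form of it. An example shows that the theorem is false without such a bound.

## 1. Introduction

The aim of this paper is to give a short proof of the rate theorem for the implicit filtering Gauss-Newton (IFGN) method [7, Theorem 4]. That theorem compares a finite-difference step on a noisy least squares problem with the exact Gauss-Newton step on the underlying smooth problem. It asserts that, near the minimizer, the two errors agree to within a constant factor at every iteration.

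Implicit filtering [4, 8] replaces derivatives by differences whose increment, the **scale**, shrinks during the optimization. Choi and Kelley [3] proved superlinear convergence for a quasi-Newton version, and Kelley [7] adapted their rule for the scales to least squares. Finite-difference Gauss-Newton and Levenberg-Marquardt methods for smooth problems were analyzed earlier [2, 1]. There are also local results for perturbed Jacobians [6] and interpolation models [10].

The only earlier proof of the rate theorem that we know is the one in [7]. It estimates the errors in the gradient and the model Hessian, perturbs the inverse of the model Hessian, and assembles these bounds into one for the step. It then treats zero and nonzero residuals separately and ends with an induction on the scales.

We observe that the step and the gradient both have the form $F(B)R$, where $B$ is a Jacobian, $R$ is a residual, and $F$ is smooth. One application of the product rule therefore handles both. No estimate of the error in the model Hessian or its inverse is needed, and there are no cases. From [7] we take the induction hypothesis and the idea of absorbing a residual-weighted error into a lower bound on the Gauss-Newton error. Smoothness of the pseudoinverse at a full-rank matrix is classical [5, 9].

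The theorem as printed in [7] is false, so a correction is unavoidable. Its proof uses a second-order bound on the difference Jacobian that does not follow from the stated assumptions. Given that bound, or a weaker one, we obtain the whole conclusion for every noise exponent $p\in(0,1]$ and every initial scale allowed in [7]. The weaker bound is automatic if the smooth residual has a Lipschitz second derivative and $p>(\sqrt{17}-3)/4\approx0.281$. Under the printed assumptions alone, we obtain the conclusion for a narrower range of initial scales.

We set up the iteration in § 2 and prove the theorem in § 3.1. The remaining sections are not needed for that proof: § 3.2 treats the algorithm's safeguards, and § 4 gives the counterexample.

## 2. The IFGN Iteration

### 2.1 Notation and Assumptions

The residual $R:\mathbb R^N\to\mathbb R^M$ has a smooth part $R_s$ and a noise part $\Phi$:

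$$R=R_s+\Phi,\qquad f=\|R\|^2/2,\qquad f_s=\|R_s\|^2/2. \tag{1}$$

Norms are Euclidean. Let $x^*$ be a local minimizer of $f_s$, and write $J=R_s'$ and $e=x-x^*$, where $e$ carries the same indices as $x$. For a matrix $B$ of full column rank, put $B^\dagger=(B^TB)^{-1}B^T$. The Gauss-Newton iterate from a point $x_c$ is

$$x_+^{GN}=x_c-J(x_c)^\dagger R_s(x_c),$$

and $x_{n+1}^{GN}$ denotes the Gauss-Newton iterate from $x_n$.

Let $u_j$ be the $j$th coordinate vector. The difference Jacobian $\nabla_hR(x)$ has columns $(R(x+hu_j)-R(x-hu_j))/(2h)$, and the difference gradient is $g_h(x)=(\nabla_hR(x))^TR(x)$. As in the proof of [7, Theorem 4], the local iteration takes one full step at each scale:

$$x_{n+1}=x_n-(\nabla_{h_n}R(x_n))^\dagger R(x_n), \tag{2}$$

$$h_{n+1}=\|g_{h_n}(x_{n+1})\|^{1+p}. \tag{3}$$

The following are Assumptions 3.1 and 3.2 of [7].

**Assumption 2.1** *On a closed ball $\mathcal D$ of positive radius about $x^*$, $J$ is Lipschitz continuous, and $J^TJ$ and its inverse are bounded. There are $C_{GN}>1$ and $r_{GN}\in(0,1)$ such that, for $x_c\in\mathcal D$,*

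$$\|e_+^{GN}\|\le C_{GN}\|e_c\|\,(\|e_c\|+\|R_s(x^*)\|)\le r_{GN}\|e_c\|. \tag{4}$$

**Assumption 2.2** *For some $p\in(0,1]$ and $C_p>0$, and every $x_c\in\mathcal D$,*

$$\|\Phi(x_c)\|\le C_p\|e_c\|^{2+2p} \tag{5}$$

*and*

$$\|e_c\|\,(\|e_c\|+\|R_s(x^*)\|)\le C_{GN}\|e_+^{GN}\|. \tag{6}$$

### 2.2 The Difference Jacobian

We say that the differences have **order** $q\in[1,2]$ if, as $(y,h)\to(x^*,0)$,

$$\|\nabla_hR(y)-J(y)\|=O\left(h^q+\frac{\|y-x^*\|^{2+2p}}{h}\right). \tag{7}$$

The argument in [7] takes the truncation error to be $O(h^2)$ and applies the noise bound at the center of the stencil to the entire stencil. This amounts to assuming (7) with $q=2$. The next lemma gives what can be derived.

**Lemma 2.1** *Let Assumptions 2.1 and 2.2 hold. Then (7) holds with $q=1$. If $R_s''$ exists and is Lipschitz continuous near $x^*$, then (7) holds with $q=\min(2,1+2p)$.*

*Proof.* The $j$th column of $\nabla_hR_s(y)-J(y)$ is

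$$\frac1{2h}\int_0^h\big[J(y+tu_j)+J(y-tu_j)-2J(y)\big]u_j\,dt. \tag{8}$$

This is $O(h)$, and it is $O(h^2)$ if $R_s''$ is Lipschitz continuous. By (5),

$$\|\nabla_h\Phi(y)\|=O\left(\frac{(h+\|y-x^*\|)^{2+2p}}h\right)=O\left(h^{1+2p}+\frac{\|y-x^*\|^{2+2p}}h\right).$$

Adding the two bounds gives (7). □

## 3. Convergence Analysis

### 3.1 The Local Rate

Given an exponent $b$, call a pair $(x,h)$ **admissible** if $x\ne x^*$ and

$$\|\nabla f_s(x)\|^{1+p}/2\le h\le2\|\nabla f_s(x)\|^{b}. \tag{9}$$

The initial scales allowed in [7] are those with $b=(1+p)/2$.

**Theorem 1** *Let Assumptions 2.1 and 2.2 hold, let the differences have order $q$, and let $1/q<b\le1+p$. Choose any $C>1$ with $r=Cr_{GN}<1$. If $(x_0,h_0)$ is admissible and $x_0$ is sufficiently near $x^*$, then the iteration (2)–(3) is well defined, every $(x_n,h_n)$ is admissible, $x_n\to x^*$, and*

$$C^{-1}\|e_{n+1}^{GN}\|\le\|e_{n+1}\|\le C\|e_{n+1}^{GN}\|\le r\|e_n\| \tag{10}$$

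*for all $n\ge0$.*

*Proof.* We have $\nabla f_s(x_c)=J(x_c)^TJ(x_c)(e_c-e_+^{GN})$ and $\|e_+^{GN}\|\le r_{GN}\|e_c\|$. Hence there is $\kappa>0$ such that

$$\kappa^{-1}\|e\|\le\|\nabla f_s(x)\|\le\kappa\|e\|\qquad\text{for all }x\in\mathcal D. \tag{11}$$

Let $(x_c,h_c)$ be admissible, and let $y$ be any point with $\|y-x^*\|\le\|e_c\|$. The order symbols below refer to $x_c\to x^*$ and are uniform in $h_c$ and $y$. By (7), (9), and (11),

$$\nabla_{h_c}R(y)-J(y)=O(\|e_c\|^{bq}+\|e_c\|^{1+p})=o(\|e_c\|).$$

Let $F(B)$ be either $B^\dagger$ or $B^T$. Its entries are rational functions with no pole at $J(x^*)$, so $F$ is defined, bounded, and Lipschitz continuous near that matrix. Using (5) and then (6), we obtain

$$\begin{aligned}
F(\nabla_{h_c}R(y))&R(y)-F(J(y))R_s(y)\\
&=\big[F(\nabla_{h_c}R(y))-F(J(y))\big]R_s(y)+F(\nabla_{h_c}R(y))\Phi(y)\\
&=o(\|e_c\|)\,(\|e_c\|+\|R_s(x^*)\|)+o(\|e_c\|^2)\\
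&=o(\|e_+^{GN}\|).
\end{aligned} \tag{12}$$

Let $(x_+,h_+)$ be the pair that (2)–(3) produce from $(x_c,h_c)$. With $F(B)=B^\dagger$ and $y=x_c$, (12) says that

$$e_+=e_+^{GN}+o(\|e_+^{GN}\|). \tag{13}$$

With (4), this gives (10) for the current step once $x_c$ is near $x^*$. In particular $\|e_+\|\le\|e_c\|$, and $e_+\neq0$ by (6).

We may therefore use (12) again, with $F(B)=B^T$ and $y=x_+$. By (13) and (11),

$$g_{h_c}(x_+)-\nabla f_s(x_+)=o(\|e_+^{GN}\|)=o(\|\nabla f_s(x_+)\|),$$

and so

$$h_+=(1+o(1))\,\|\nabla f_s(x_+)\|^{1+p}. \tag{14}$$

Since $b\le1+p$, the pair $(x_+,h_+)$ is admissible once $x_c$ is near $x^*$.

Thus there is $\delta>0$ such that the step from any admissible pair with $\|e_c\|\le\delta$ satisfies (10) and leads to another such pair. Induction completes the proof. □

**Corollary 1** *Let Assumptions 2.1 and 2.2 hold. The conclusion of Theorem 1 holds for admissible $(x_0,h_0)$ with $x_0$ sufficiently near $x^*$ in each of these cases:*

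- *(a) $b=(1+p)/2$ and the differences have order $q>2/(1+p)$. The order $q=2$ used in [7] qualifies for every $p\in(0,1]$.*
- *(b) $b=(1+p)/2$, $R_s''$ is Lipschitz continuous near $x^*$, and $p>p_*=(\sqrt{17}-3)/4$.*
- *(c) $1<b\le1+p$, with no further hypothesis.*

*Proof.* In each case $bq>1$. For (b) and (c), take $q$ from Lemma 2.1 and note that $p_*$ is the positive root of $(1+p)(1+2p)=2$. □

**Remark:** Case (a) with $q=2$ is [7, Theorem 4] with its tacit hypothesis stated. By (4) and (10), the convergence is q-linear, and it is q-quadratic if $R_s(x^*)=0$.

### 3.2 The Safeguards

Algorithm IFGN in [7] surrounds the step (2) with three tests, which the proof there does not examine. For completeness, we give conditions under which they leave the iteration unchanged.

Take one inner iteration per scale, and fix the parameters $\tau,\alpha>0$. Write $g=g_{h_c}(x_c)$ and $d=x_+-x_c$. The algorithm **skips** the step if $\|g\|<\tau h_c$, or if $f(x_c)\le f(x_c\pm h_cu_j)$ for every $j$ and both signs. Otherwise its line search accepts the full step provided

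$$f(x_c+d)-f(x_c)<\alpha g^Td. \tag{15}$$

**Lemma 3.1** *In the setting of Theorem 1, let $R_s$ be twice continuously differentiable and let $\alpha<(1-r_{GN})/2$. If $(x_c,h_c)$ is admissible and $x_c$ is sufficiently near $x^*$, then (15) holds. If also $b>1$, the step is not skipped.*

*Proof.* By (12), $g=\nabla f_s(x_c)+o(\|e_c\|)$. By (5), $f-f_s=O(\|e_c\|^{2+2p})$ within distance $2\|e_c\|$ of $x^*$.

Put $A=J(x^*)^TJ(x^*)$ and $H=\nabla^2f_s(x^*)$. Since $e_+^{GN}=(I-A^{-1}H)e_c+o(\|e_c\|)$, (4) shows that the eigenvalues of $A^{-1}H$ are at most $1+r_{GN}$. Hence $d^THd\le(1+r_{GN})d^TAd$. Also,

$$g^Td=-\|\nabla_{h_c}R(x_c)d\|^2=-d^TAd+o(\|e_c\|^2).$$

Taylor's theorem now gives

$$f(x_c+d)-f(x_c)-\alpha g^Td\le-\left(\frac{1-r_{GN}}2-\alpha\right)d^TAd+o(\|e_c\|^2).$$

The right side is negative near $x^*$, because $\|d\|\ge(1-r)\|e_c\|$.

If $b>1$, then $h_c=o(\|e_c\|)$, so $\|g\|\ge\tau h_c$ by (11). The lower bound in (9) gives $\|e_c\|^{2+2p}=o(h_c\|e_c\|)$, and therefore

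$$f(x_c\pm h_cu_j)-f(x_c)=\pm h_c\,\partial_jf_s(x_c)+o(h_c\|e_c\|).$$

By (11), this is negative for some $j$ and some sign. □

By (14), a full step leads to a pair that is admissible with $b=1+p$. So does a skipped step, by (12) with $F(B)=B^T$ and $y=x_c$. Under the hypotheses of Lemma 3.1, the safeguarded algorithm therefore follows (2)–(3), except that it may skip the first step when $b\le1$. If it does, Theorem 1 applies from $n=1$.

## 4. A Counterexample

We now show that the strict inequalities in cases (a) and (b) of Corollary 1 cannot be relaxed. In particular, Assumptions 2.1 and 2.2 alone do not imply the conclusion of [7, Theorem 4].

**Theorem 2** *Let $p\in(0,1]$, $b=(1+p)/2$, and $q=1/b$. There is a problem satisfying Assumptions 2.1 and 2.2 and (7) that has admissible pairs $(x_0,h_0)$, with $x_0$ arbitrarily near $x^*$, for which $x_1=x_0$ and $h_1=0$. One can take $\Phi=0$. If $p\le p_*$, one can instead take $R_s$ to be a polynomial.*

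*Proof.* Let $N=1$, $M=2$, $x^*=0$, and

$$R(x)=\left(2x,\ \tfrac14+2x^2-4x|x|^q\right)^T.$$

For the first assertion, take $R_s=R$. Second differences of $|x|^q$ with increment $t$ are $O(t^q)$, so (8) gives (7).

If $p\le p_*$, then $q\ge1+2p$, and we may instead take $\Phi(x)=(0,-4x|x|^q)^T$. Then (5) holds. So does (7), because central differences of the quadratic $R_s$ are exact and $\nabla_h\Phi(y)=O(h^q+|y|^{1+q}/h)$.

In either case, write $R_s=(2x,w(x))^T$. Then $w'$ is Lipschitz continuous near $0$. Moreover $w'(x)/x\to4$ as $x\to0$, except when $q=1$, where the quotient is $-4$ for $x>0$ and $12$ for $x<0$. Hence

$$f_s'(x)/x=4+w(x)w'(x)/x\ge3+o(1),$$

so $0$ is a local minimizer. The Gauss-Newton iterate from $x$ is

$$x_+^{GN}=\frac{xw'(x)^2-w(x)w'(x)}{4+w'(x)^2}=-\frac{w'(x)}{16}+O(|x|^3).$$

Each one-sided limit of $|x_+^{GN}/x|$ is thus $1/4$ or $3/4$. Since $\|R_s(0)\|=1/4$, both assumptions hold on a small interval with $C_{GN}=7/2$ and $r_{GN}=9/10$.

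Let $x>0$ be small. At the lower end of (9), $h$ is comparable to $x^{1+p}$, so (5) and (7) give $g_h(x)=f_s'(x)+o(x)>0$.

At the upper end, $h\ge x$ and $h^q=2^qf_s'(x)\ge(6+o(1))x$. By convexity, the second component of $\nabla_hR(x)$ satisfies

$$4x-4\,\frac{(h+x)^{1+q}+(h-x)^{1+q}}{2h}\le4x-4h^q\le-(20+o(1))x.$$

The second component of $R(x)$ is $1/4+o(1)$, so $g_h(x)\le(4-5+o(1))x<0$.

By continuity in $h$, some $h_0$ in the range (9) has $g_{h_0}(x)=0$. With $x_0=x$, (2) and (3) give $x_1=x_0$ and $h_1=0$. □

The iteration stops at a point other than $x^*$, and (10) fails for every $r<1$. The safeguards do not prevent this, since a zero difference gradient only causes the step to be skipped.
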